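# Learning Weighted Clearing Restarting Automata from Random Positive Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clearing restarting automata are identifiable in the limit from positive and negative samples, but the known schema may need exponentially long samples. We show that they can be learned efficiently from random positive samples alone. Each instruction carries a weight, and a word is generated by running reductions backwards, the applicable instructions competing with a stopping option of weight one. Let $s$ bound the number of instructions, their total weight and the mean length of a word. From $\mathrm{poly}(s,1/\varepsilon)$ samples, our algorithm returns a weighted automaton whose distribution is within expected total variation distance $\varepsilon$ of the target. The time is polynomial for contexts of length at most one, and quasi-polynomial for every fixed context length. We assume no unambiguity, confluence or distinguishability, and no separate bound on the alphabet or the width of instructions. The quasi-polynomial bound extends to all length-reducing automata without auxiliary symbols whose contexts and replacement words have bounded length. For learners that can evaluate their hypotheses, the total weight cannot be replaced by its logarithm unless noisy parity is easy.

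**Keywords:** grammatical inference, clearing restarting automata, positive samples, PAC learning, string rewriting.

## 1. Introduction

Restarting automata [8] formalize analysis by reduction, in which a sentence is checked by simplifying it step by step. Černo and Mráz [2] isolated a very simple variant, the clearing restarting automaton, in the hope that its instructions could be learned efficiently. Such an automaton only deletes subwords in bounded contexts. Even so, the model covers all regular languages, and contexts of length two already give non-context-free languages [2, 15].

Černo [1] proved that clearing and subword-clearing automata are identifiable in the limit. His schema collects candidate instructions from positive samples, and discards every candidate that reduces a negative sample to a positive one. He also found two obstacles to efficiency. The necessary samples can be exponentially long, and finding a consistent automaton of bounded width is NP-hard.

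Here we ask what happens when the samples are produced by the automaton itself. We attach weights to the instructions, apply them backwards at random, and stop at a memoryless random time. Continuous-time random rewriting of this kind was studied by Malyshev [12]. The possible outputs are exactly the accepted words. The learner receives only independent outputs, with no reductions, negative samples or queries.

We prove that all these distributions can be learned. The cost is measured in the accuracy, the number of instructions, their total weight and the mean word length. It is polynomial for 1-clearing automata and for sentential forms of growing context-free grammars. It is quasi-polynomial for $k$-clearing automata, for every fixed $k$. The guarantee is approximate, and we do not claim exact identification of the language.

Earlier guarantees for learning recursive grammars from random words rely on separation conditions. Clark and Thollard [5] learn deterministic probabilistic automata in time depending on a distinguishability parameter. Clark [3] and Shibata and Yoshinaka [13] treat context-free subclasses under distributional conditions of a similar kind, and [3] also requires unambiguity. Clark and Fijalkow [4] obtain consistent estimators for anchored grammars of restricted ambiguity. These works use the usual probabilistic grammars with hidden nonterminals, so their classes are not subsumed by ours. In our setting a word may have exponentially many reductions, and the weights need not be identifiable. To our knowledge, no efficient guarantee from random positive samples was known for clearing automata.

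The algorithm is a quantitative form of Černo's schema. An instruction gains weight when it reduces a sample to a word that the current hypothesis finds likely. It loses weight for every place where it could have extended the sample. Our main observation is that, up to a small error, the average of this update points towards the true weights whenever the current distribution is wrong. Hence the learner cannot be trapped in a local optimum.

Several ingredients have precedents. Fitting a Markov process by comparing a distribution with its image under the dynamics underlies minimum probability flow [14] and the propagator likelihood of Dettmer and Berg [7]. Those methods propagate the empirical distribution, whereas we propagate the hypothesis. The multiplicative update and its potential function come from Littlestone [11] and Kivinen and Warmuth [10]. To compute probabilities we use the idea of Dahlhaus and Warmuth [6] that growing derivations can be cut along paths of logarithmic length. We choose these paths at random, which lets us sum over derivations without overcounting.

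Section 2 defines the weighted automata, and Section 3 states the main theorem. Section 4 reduces learning to computing probabilities of words, and Section 5 computes them. Section 6 explains the dependence on the total weight, and Section 7 concludes.

## 2. Theoretical Background

We write $\lambda$ for the empty word. A *subword* is a contiguous factor. The sentinels ¢ and \$ do not belong to the alphabet $\Sigma$. The expression $[\,\cdot\,]$ is $1$ if the enclosed condition holds and $0$ otherwise.

**Definition 2.1** (cf. [1, 2])**.** An *instruction* is a triple $\phi=(x,z\to t,y)$, where $z,t\in\Sigma^*$, $|t|<|z|$, $x\in\{\lambda,¢\}\Sigma^*$ and $y\in\Sigma^*\{\lambda,\$\}$. It reduces $uzv$ to $utv$ if $x$ is a suffix of $¢u$ and $y$ is a prefix of $v\$$. An *automaton* $M$ is a finite set $I$ of instructions, and $L(M)$ is the set of words reducible to $\lambda$. We call $M$

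1. *$k$-local* if $|x|\le k$ and $|ty|\le k$ in every instruction;
2. *clearing* if always $t=\lambda$, and *subword-clearing* if $t$ is always a subword of $z$;
3. *context-free* if every instruction is $(¢,z\to\lambda,\$)$ or $(\lambda,z\to A,\lambda)$ with $A\in\Sigma$.

The $k$-local clearing automata are the $k$-clearing restarting automata of [2], with shorter contexts allowed as in [1, Remark 2.3]. Every automaton of width at most $l$, in the sense of [1], is $l$-local. The nonempty words accepted by a context-free automaton are the sentential forms of a growing context-free grammar with finitely many axioms.

We read reductions backwards. A *$\phi$-step* is a triple $e=(u,\phi,v)$ satisfying the context conditions above. It leads from $e^-=utv$ to the longer word $e^+=uzv$. Its *site* is the gap of $e^-$ that follows $u$. Let $\nu_\phi(w)\le |w|+1$ be the number of $\phi$-steps leading from $w$.

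**Definition 2.2.** A *weighted automaton* assigns a weight $\theta_\phi>0$ to each instruction. A $\phi$-step $e$ has weight $\theta_e=\theta_\phi$. Put
$$R_\theta(w)=\sum_\phi\theta_\phi\nu_\phi(w).$$
A *run* starts at $\lambda$. At a word $w$, it stops and outputs $w$ with probability $1/(1+R_\theta(w))$. It takes each step $e$ from $w$ with probability $\theta_e/(1+R_\theta(w))$. The distribution of the output is denoted by $P_\theta$ or $P_M$.

After $j$ steps, $R_\theta$ is $O(j+1)$. The conditional stopping probabilities therefore have a divergent sum, and the run stops almost surely. The support of $P_M$ is $L(M)$.

**Lemma 2.1.** *A run takes the step $e$ with probability $\theta_eP_\theta(e^-)$. It visits $w$ with probability*
$$(1+R_\theta(w))P_\theta(w)=[w=\lambda]+\sum_{e:\,e^+=w}\theta_eP_\theta(e^-).\tag{1}$$

*Proof.* Lengths increase, so a word is visited at most once. The probability $P_\theta(w)$ is the probability of visiting $w$, divided by $1+R_\theta(w)$. This gives the first claim and the left side of (1). The right side lists the ways of arriving at $w$. □

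## 3. General Setting

The *target* is an unknown weighted automaton $M$. We say that it has *scale* $s$, where $s\ge2$ is an integer, if each of the following is at most $s$:

- the number of its instructions;
- the sum of their weights;
- the mean length of a word drawn from $P_M$.

The weights may be arbitrarily small. The learner is given $s$ and an accuracy $\varepsilon$, where we may assume that $1/\varepsilon\ge2$ is an integer. It is also told the *type* of $M$, meaning restrictions from Definition 2.1 that $M$ satisfies. It can draw independent samples from $P_M$. Letters have unit cost. Error is measured by $\|P-Q\|=\frac12\sum_w|P(w)-Q(w)|$.

An *evaluator* receives a weighted automaton $H$ with rational weights, a word $w$ and a tolerance $\zeta$. It returns a number between $(1-\zeta)P_H(w)$ and $(1+\zeta)P_H(w)$. The *size* of this instance is the maximum of its bit length, the total weight of $H$, and $1/\zeta$.

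**Theorem 3.1.** *There is a learner that, for every target $M$ of scale $s$, draws $\mathrm{poly}(s,1/\varepsilon)$ samples and returns a weighted automaton $H$ of the given type with*
$$\mathbb E\,\|P_M-P_H\|^2\le\varepsilon^2 .$$
*Its running time is*

1. *polynomial in $s/\varepsilon$ for 1-clearing automata (including 0-clearing ones) and for context-free automata;*
2. *$(s/\varepsilon)^{O(\log(s/\varepsilon))}$ for $k$-local automata, in particular $k$-clearing automata, for every fixed $k$;*
3. *polynomial in $s/\varepsilon$ for arbitrary automata, if an evaluator is available as an oracle.*

Running the learner with accuracy $\varepsilon\gamma$ gives $\|P_M-P_H\|\le\varepsilon$ with probability at least $1-\gamma$, by Markov's inequality. In that event $H$ accepts a random word of $M$ with probability at least $1-\varepsilon$, and $M$ accepts a random word of $H$ with probability at least $1-\varepsilon$.

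**Remark 3.1.** Every automaton admits weights of finite scale. Let $l$ bound $|z|-|t|$, let the total weight be at most $1/(2l)$, and put $E_m=\mathbb E\min(|w|,m)$. Summing the increments of $\min(|w|,m)$ over all steps and using Lemma 2.1 gives $E_m\le(E_m+1)/2$. Hence the mean length is at most $1$. Larger weights favour longer words, as in Section 6.

## 4. Learning Schema

Fix a target of scale $s$ with instructions $I$, weights $\theta^*$ and distribution $\pi$. We use the following parameters, all polynomial in $s/\varepsilon$ or inverses of such polynomials:
$$n=(10s/\varepsilon^2)^2,\qquad \Lambda=1+s(n+1),\qquad \tau=\frac1{n(n+1)},\qquad K=n+3,$$
$$C=\frac{K\Lambda(n+1)}{\tau},\qquad \kappa=\frac{\varepsilon^2}{8s},\qquad \eta=\frac{\varepsilon^2}{8sC^2},\qquad T_0=\frac{4s\Lambda}{\tau\varepsilon^2}.$$
Call a word *short* if its length is at most $n$. For short $w$ we have $1+R_{\theta^*}(w)\le\Lambda$. Also $\Lambda n\le n^3$ and $\sqrt n\ge80$, which gives
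$$\frac sn\bigl(7+2\ln(\Lambda n)\bigr)\le\frac{\varepsilon^2}{8}.\tag{2}$$

**Definition 4.1.** Let $\theta$ be positive weights on a finite set $\Phi$ of instructions, and put $q=P_\theta$. For $\phi\in\Phi$ let
$$\rho_\phi(w)=\sum_{\phi\text{-steps } e:\ e^+=w}\frac{q(e^-)}{q(w)},$$
with $\rho_\phi(w)=0$ if $q(w)=0$. The *score* of $\phi$ on a short word $w$ is
$$g_\phi(w)=\min(C,\rho_\phi(w))-\nu_\phi(w).$$
On all other words the score is $0$.

**Algorithm 1:** Learning schema $\mathsf{Learn}(s,\varepsilon)$

*Input:* The scale $s$, the accuracy $\varepsilon$, the type, and random samples from $\pi$.
*Output:* A weighted automaton.

1. Draw $T_0$ samples, and let $S^+$ be the set of short ones.
2. Let $\Phi$ consist of all instructions $(x,z\to t,y)$ of the given type such that both $xzy$ and $xty$ are subwords of words in $¢S^+\$$.
3. Set $\theta_\phi\leftarrow1/(|\Phi|+1)$ for all $\phi\in\Phi$. Put $T=8s^2(|\Phi|+1)/(\eta\varepsilon^2)$, and choose $i$ uniformly from $\{1,\dots,T\}$.
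4. Repeat $i-1$ times:
   - draw a fresh sample $w$;
   - for every $\phi$, compute a multiple $\tilde g_\phi$ of $\kappa/2$ in $[g_\phi(w)-\kappa,\ g_\phi(w)]$;
   - for every $\phi$, set $\theta_\phi\leftarrow\theta_\phi(1+\eta\tilde g_\phi)$.
5. Return $\Phi$ with the weights $\theta$.

Step 2 is the assumptions function of [1, Example 4.2], without the width bound. It yields at most $T_0^2(n+3)^6$ candidates. Step 4 takes the place of filtering by negative samples.

**Example 4.1.** Let the target consist of $(¢,ab\to\lambda,\$)$ and $(a,ab\to\lambda,b)$, so that it accepts the words $a^jb^j$. Suppose $\Phi$ contains in addition only the wrong instruction $\phi=(a,a\to\lambda,b)$. It can reduce $a^jb^j$ only to $a^{j-1}b^j$, which the hypothesis cannot generate. It also has one site in every nonempty sample. Its score on each nonempty short sample is therefore $-1$.

We first show that Step 2 finds every instruction that matters. For a step $e$ of the target, put $F(e)=\theta^*_e\pi(e^-)$, the probability that a run takes it. Let $F_\phi$ be the sum of $F(e)$ over the $\phi$-steps with $e^+$ short. Call $\phi\in I$ *heavy* if $F_\phi\ge\tau$, and let $J$ be the set of heavy instructions.

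**Lemma 4.1.** *Every $\phi\in J$ has $\theta^*_\phi\ge\tau/(n+1)$. Moreover, $J\subseteq\Phi$ with probability at least $1-\varepsilon^2/2$.*

*Proof.* Let $A_\phi$ be the set of short words from which a $\phi$-step starts, and $B_\phi$ the set of short words in which one ends. Counting sites gives $F_\phi\le\theta^*_\phi(n+1)\pi(A_\phi)$, which proves the first claim. Equation (1) gives $F_\phi\le\Lambda\pi(B_\phi)$.

For heavy $\phi$, both sets thus have probability at least $\tau/\Lambda$. If $S^+$ meets both, then $\phi\in\Phi$. The probability that one of these at most $2s$ sets is missed is at most $2s\,e^{-T_0\tau/\Lambda}\le\varepsilon^2/2$. □

The next lemma is the core of the proof. Its idea is to follow the ratio $\pi/q$ along the hidden run of the target. The successive quotients of this ratio telescope, and their expected sum can be read off from the scores. Define $\theta^\circ_\phi=\theta^*_\phi$ for $\phi\in J$, and $\theta^\circ_\phi=0$ otherwise.

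**Lemma 4.2.** *Let $J\subseteq\Phi$, let $\theta$ be any positive weights on $\Phi$, and put $q=P_\theta$. Then*
$$\sum_{\phi\in\Phi}(\theta^\circ_\phi-\theta_\phi)\,\mathbb E_{w\sim\pi}\,g_\phi(w)\ \ge\ \|\pi-q\|^2-\frac{\varepsilon^2}{8}.$$

*Proof.* We first treat the terms with $\theta$. For every word $w$,
$$\sum_\phi\theta_\phi g_\phi(w)\le1-\frac{[w=\lambda]}{q(\lambda)}.\tag{3}$$
If $w$ is short and $q(w)>0$, this follows by dividing (1) for $\theta$ by $q(w)$, because clipping at $C$ only lowers the left side. In the other cases $w\ne\lambda$ and the left side is at most $0$.

Put $f=q/\pi$ on the support of $\pi$. Call a step *good* if its instruction is heavy and it ends in a short word. Let $w_0=\lambda,w_1,\dots$ be a random run of the target. Let $r\le n$ be the length of its longest initial segment of good steps. Since $J\subseteq\Phi$, the words $w_0,\dots,w_r$ have positive probability under both $\pi$ and $q$. Define
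$$\varrho_0=\frac1{f(\lambda)},\qquad \varrho_j=\frac{f(w_{j-1})}{f(w_j)}\quad(1\le j\le r).$$
By (3),
$$-\sum_\phi\theta_\phi\,\mathbb E\,g_\phi\ge\varrho_0-1.\tag{4}$$

*The positive parts of the scores.* Fix $\phi\in J$ and a short word $w$. Let $e$ range over the $\phi$-steps with $e^+=w$, $\pi(e^-)>0$ and $q(e^-)>0$. We claim that
$$\pi(w)\,\theta^*_\phi\min(C,\rho_\phi(w))\ \ge\ \sum_eF(e)\min\Bigl(K,\frac{f(e^-)}{f(w)}\Bigr).$$
On the one hand, $F(e)f(e^-)/f(w)=\pi(w)\theta^*_\phi\,q(e^-)/q(w)$, so the right side is at most $\pi(w)\theta^*_\phi\rho_\phi(w)$. On the other hand, (1) bounds the right side by $K\Lambda\pi(w)$, and $K\Lambda\le C\theta^*_\phi$ by Lemma 4.1. This proves the claim.

Sum the claim over $\phi$ and $w$. Since $F(e)$ is the probability of taking $e$, and all terms are nonnegative,
$$\sum_{\phi\in J}\theta^*_\phi\sum_{w\text{ short}}\pi(w)\min(C,\rho_\phi(w))\ \ge\ \mathbb E\sum_{j=1}^r\min(K,\varrho_j).\tag{5}$$

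*The negative parts of the scores.* The sum $\sum_{\phi\in J}\theta^*_\phi\sum_{w\text{ short}}\pi(w)\nu_\phi(w)$ is at most the expected number of steps taken from short words. There are three cases.

- All steps of the run are good. Then this number is $r$.
- The first step that is not good ends in a word longer than $n$. Then the number is $r+1$. This has probability at most $s/n$, by Markov's inequality for the length of the output.
- The first step that is not good ends in a short word. Its instruction is then not heavy, so this has probability at most $s\tau$. The number is at most $n+1$.

The expected number is therefore at most $\mathbb Er+2s/n$. Furthermore, the event $G$ that all steps are good fails with probability $p\le2s/n$.

Together with (4) and (5), this shows that the left side of the lemma is at least $\mathbb EY-2s/n$, where
$$Y=(\varrho_0-1)+\sum_{j=1}^r\bigl(\min(K,\varrho_j)-1\bigr).$$

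*Telescoping.* If some $\varrho_j$ with $j\ge1$ is at least $K$, then $Y\ge K-1-r\ge2$. Otherwise the inequality $\varrho-1\ge\ln\varrho$ gives $Y\ge\ln(\varrho_0\cdots\varrho_r)=-\ln f(w_r)$. In both cases
$$Y\ge\min\bigl(2,-\ln f(w_r)\bigr).$$

On $G$, the word $w_r$ is the output of the run, and we use $\min(2,-\ln f)\ge2-2\sqrt f$. With $B=\sum_w\sqrt{\pi(w)q(w)}$ we obtain
$$\mathbb E[Y;G]\ge2-2p-2B\ge\|\pi-q\|^2-2p.$$
The last step uses $\|\pi-q\|^2\le1-B^2\le2-2B$, a consequence of the Cauchy–Schwarz inequality.

Outside $G$ we use $\min(2,-\ln f)\ge-\ln(\Lambda n)-f/(\Lambda n)$. A short word $w$ is visited with probability at most $\Lambda\pi(w)$, so $\mathbb Ef(w_r)\le\Lambda\sum_wq(w)=\Lambda$. Hence
$$\mathbb E[Y;\text{not }G]\ge-p\ln(\Lambda n)-1/n.$$

The total loss is at most $2s/n+2p+p\ln(\Lambda n)+1/n$. By (2), this is at most $\varepsilon^2/8$. □

**Theorem 4.1.** *Algorithm 1 returns an automaton $H$ with $\mathbb E\|\pi-P_H\|^2\le\varepsilon^2$. It uses polynomially many samples, polynomially many calls to an evaluator on instances of polynomial size, and polynomial additional time.*

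*Proof.* Fix an outcome of Step 2 with $J\subseteq\Phi$. Imagine that $T$ updates are performed, and let $\theta^{(1)},\dots,\theta^{(T+1)}$ be the successive weights. We have $|\tilde g_\phi|\le C$ and $\eta C\le1/2$, so the weights stay positive. Consider
$$\Psi(\theta)=\sum_{\phi\in\Phi}\bigl(\theta^\circ_\phi\ln\theta_\phi-\theta_\phi\bigr).$$
For $0<c\le s$ we have $\max_{\xi>0}(c\ln\xi-\xi)\le c\ln s$. Thus $\Psi\le s\ln s$ always. Initially $\Psi\ge-s\ln(|\Phi|+1)-1$. The total increase of $\Psi$ is therefore at most $s^2(|\Phi|+1)$.

Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, an update on $w$ increases $\Psi$ by at least
$$\eta\sum_\phi(\theta^\circ_\phi-\theta_\phi)\tilde g_\phi-\eta^2sC^2\ \ge\ \eta\Bigl(\sum_\phi(\theta^\circ_\phi-\theta_\phi)g_\phi(w)-\kappa s-\eta sC^2\Bigr).$$
The sample $w$ is independent of the current weights, so Lemma 4.2 applies. Taking expectations and summing gives
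$$\frac1T\sum_{i=1}^T\mathbb E\,\|\pi-P_{\theta^{(i)}}\|^2\le\frac{\varepsilon^2}8+\kappa s+\eta sC^2+\frac{s^2(|\Phi|+1)}{\eta T}=\frac{\varepsilon^2}2.$$
By Lemma 4.1, the event $J\not\subseteq\Phi$ contributes at most another $\varepsilon^2/2$.

It remains to count resources. A sample need only be read up to its $(n+1)$-st letter. For short $w$, evaluate $q(w)$ and all $q(e^-)$ with tolerance $\kappa/(12C)$. This determines each score within $\kappa/4$. Subtracting $\kappa/4$ and rounding down to a multiple of $\kappa/2$ gives $\tilde g_\phi$.

By (3), an update raises the total weight by at most $\eta$, so the total weight never exceeds $1+\eta T$. Each weight is a product of at most $T$ rationals of logarithmic bit length. All instances thus have polynomial size. □

This proves part 3 of Theorem 3.1.

## 5. Computing Probabilities

The probability of a word is a sum over its reductions, and the denominators $1+R_\theta$ couple distant parts of the word. We remove this coupling by passing to parallel rewriting in small time steps. We then sum over parallel histories by dynamic programming.

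**Definition 5.1.** A *growing system of arity $a$* has an alphabet $\Gamma$ and a list of rules $r:\alpha_r\to\beta_r$, where $1\le|\alpha_r|\le a$ and $|\alpha_r|<|\beta_r|$. Rules have rational weights $c_r\ge0$, and symbols have rational weights $d(A)\ge0$.

An *application* is a rule together with an occurrence of its left side. A *round* on a word $U$ performs simultaneously a possibly empty set of applications with disjoint left sides. Its weight is the product of their weights $c_r$ and of $d(A)$ over all positions of $U$. Weights of successive rounds multiply. We write $Z_m(U,V)$ for the total weight of all sequences of $m$ rounds leading from $U$ to $V$.

**Lemma 5.1.** *Fix $a$. Let $A_0\in\Gamma$, and let $N\ge 2$ bound the bit length of the system, $m$, $|V_0|$ and $1/\zeta$. A number between $(1-\zeta)Z_m(A_0,V_0)$ and $Z_m(A_0,V_0)$ can be computed in time $N^{O(\log N)}$. If $a=1$, the exact value can be computed in polynomial time.*

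*Proof.* For $a=1$, symbols evolve independently. We have $Z_0(U,V)=[U=V]$ and, for $m\ge1$ and nonempty $U$,
$$Z_m(A,V)=d(A)\Bigl(Z_{m-1}(A,V)+\sum_{r:\,\alpha_r=A}c_rZ_{m-1}(\beta_r,V)\Bigr),$$
$$Z_m(AU,V)=\sum_{V=V_1V_2}Z_m(A,V_1)\,Z_m(U,V_2).$$
The first argument is always a symbol or a suffix of a right side, and the second is a subword of $V_0$. This gives a polynomial algorithm.

For general $a$, choose an integer $D=O(\log N)$ such that, with $b=2aD$,
$$(a+1)(N+b)\Bigl(\frac a{a+1}\Bigr)^D\le\frac\zeta N.\tag{6}$$

*Strips.* A *record* is a list of fewer than $D$ entries $(h,r,i,j)$. Here the round numbers $h\le m$ increase strictly, $r$ is a rule, $i$ is a position of $\alpha_r$, and $j$ is a position of $\beta_r$. A record can serve as a boundary in two ways.

- As a *left boundary*, the entry prescribes that in round $h$ the word begins with the part of $\alpha_r$ after position $i$. This prefix is replaced by the part of $\beta_r$ after position $j$.
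- As a *right boundary*, it prescribes that in round $h$ the word ends with the part of $\alpha_r$ before position $i$. This suffix is replaced by the part of $\beta_r$ before position $j$.

A *strip* is a tuple $\sigma=(h,U,X,X',V)$, where $V$ is a subword of $V_0$, and $X,X'$ are records for rounds $h+1,\dots,m$. A *history* of $\sigma$ leads from $U$ to $V$ in these rounds, with left boundary $X$ and right boundary $X'$. In each round, the prescribed prefix and suffix, if any, must be present and disjoint, and they are replaced as prescribed. The rest of the word undergoes disjoint *ordinary* applications.

The weight of a history is the product of $c_r$ over its ordinary applications and of $d(A)$ over all positions at the start of each round. Let $S(\sigma)$ be the total weight of the histories of $\sigma$. Then $Z_m(A_0,V_0)=S(0,A_0,\emptyset,\emptyset,V_0)$.

The prescribed replacements together shorten the word by less than $b$. Hence all words of a history have length at most $N+b$, and $\sum(|\beta_r|-|\alpha_r|)\le N+b$ over its ordinary applications. Since $|\beta_r|\le(a+1)(|\beta_r|-|\alpha_r|)$, these applications create at most $(a+1)(N+b)$ symbol occurrences. An occurrence keeps its identity until it is rewritten.

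*A random cut.* Suppose $|U|>2b$, and write $U=U_1AU_2$ with $|U_1|=b$. Fix a history of $\sigma$ and put a token on $A$. Whenever an ordinary application of $r$ rewrites the token's symbol, the token moves to a uniformly random position of the new copy of $\beta_r$. The walk *fails* if it makes $D$ moves.

Before failure, the token never lies in a prescribed prefix. Indeed, the part to its left starts with length $b$. It loses at most $a-1$ symbols at each entry of $X$ and at each move of the token, and otherwise does not shrink. Its length therefore stays at least $b-(a-1)(2D-2)\ge a$. The same argument applies on the right.

A particular path of $D$ moves, using the rules $r_1,\dots,r_D$, has probability
$$\prod_{i=1}^D\frac1{|\beta_{r_i}|}\le\Bigl(\frac a{a+1}\Bigr)^D\prod_{i=1}^D\frac1{|\alpha_{r_i}|}.$$
Fix the occurrence in which the path ends. From it, walk backwards by repeatedly choosing a uniform position in the left side of the application that created the current occurrence. The last product is the probability that this backward walk traces the given path. These products therefore sum to at most $1$ over all paths with the given end. By (6), the token fails with probability at most $\zeta/N$, in every history.

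*Splitting.* A successful walk determines a record $Y$, which lists the round, the rule and the two positions of each move. It also determines a factorization $V=V_1A'V_2$ at the final position of the token, and histories of the two strips
$$\sigma_1=(h,U_1,X,Y,V_1),\qquad\sigma_2=(h,U_2,Y,X',V_2).$$
The record $Y$ is *consistent*: starting from $A$, in each entry the current symbol is the $i$-th symbol of $\alpha_r$ and becomes the $j$-th symbol of $\beta_r$, and the final symbol is $A'$.

Conversely, take a factorization of $V$, a consistent record, and any histories of $\sigma_1$ and $\sigma_2$. Place the token's symbol between the two histories. At each entry of $Y$, the prescribed suffix, the token and the prescribed prefix form one ordinary application of $r$. This produces a history of $\sigma$ with a successful walk, and the two constructions are mutually inverse.

Let $\omega(Y)$ be the product of $c_r/|\beta_r|$ over the entries of $Y$ and of $d(\text{token's symbol})$ over the starts of rounds $h+1,\dots,m$. The weight of the history, times the probability of the walk, equals $\omega(Y)$ times the weights of the two smaller histories. Summing over factorizations and consistent records, we obtain
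$$\Bigl(1-\frac\zeta N\Bigr)S(\sigma)\le\sum\omega(Y)\,S(\sigma_1)\,S(\sigma_2)\le S(\sigma).\tag{7}$$

*The algorithm.* Define $\hat S(\sigma)$ recursively.

- If $h=m$, it is $[U=V]$.
- If $h<m$ and $|U|\le2b$, enumerate all possibilities for round $h+1$. Add up their weights, each multiplied by $\hat S$ of the resulting strip.
- Otherwise use the sum in (7), with $\hat S$ in place of $S$.

We have $|V_1|+|V_2|+1=|V|$. Induction on the lexicographically ordered pair $(m-h,|U|)$ therefore gives
$$(1-\zeta/N)^{|V|}S(\sigma)\le\hat S(\sigma)\le S(\sigma).$$
As $|V_0|\le N$, this is the required accuracy.

Every word $U$ that arises is a concatenation of at most $2b+2$ pieces, each a symbol or a subword of a right side. This holds after a round on a word of length at most $2b$, and it is inherited by subwords. There are $N^{O(b)}$ such words and $N^{O(D)}$ records. So there are $N^{O(\log N)}$ strips, each requiring $N^{O(\log N)}$ terms. Histories have polynomial size, so the rational numbers involved have polynomial bit length. □

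**Theorem 5.1.** *On instances of size $N$, there is an evaluator running in time $N^{O(\log N)}$ for $k$-local automata, for every fixed $k$. For 1-clearing automata and for context-free automata there is one running in polynomial time.*

*Proof.* Let the instance be $(\theta,w,\zeta)$, and write $P=P_\theta$ and $R=R_\theta$. We may assume $k\ge1$, and we keep only the letters occurring in the instance.

*Encoding.* The *window* of a gap of $v$ consists of the $k$ symbols of $¢v\$$ on each side of it, or fewer near the ends. Encode $v$ by the word $\hat v$ of its $|v|+1$ windows. The window at a gap determines which instructions have a site there. Let $R(A)$ be their total weight for the window $A$. Then $R(v)$ is the sum of $R(A)$ over the positions of $\hat v$.

A step of $(x,z\to t,y)$ at gap $j$ changes only the windows of those gaps $j-k+1,\dots,j+|t|+k-1$ that exist. It replaces them by a sequence longer by $|z|-|t|$, which is determined by the old windows, the instruction and the site. Introduce one rule for each instruction, each possible sequence of old windows, and each possible position of the site in it.

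Windows show where the word ends. Consequently the steps from $v$ correspond bijectively to the applications on $\hat v$, and each application has its site as a distinguished symbol of its left side. There are $N^{O(k)}$ rules, and the arity is at most $3k-1$. For 1-clearing automata the arity is $1$.

For context-free automata, instead encode a nonempty word by itself and $\lambda$ by a new symbol. The reversed instructions are then rules of arity $1$, with the same properties.

*Discrete time.* Let $\Lambda'$ be an integer, polynomial in $N$, that bounds $1+R(v)$ for $|v|\le|w|$ and also bounds the total weight. Choose $\xi\le1/2$, and put $\delta=\xi/\Lambda'$. Give a rule arising from $\phi$ the weight $\delta\theta_\phi$, and put $d(A)=1-\delta R(A)$.

A round uses each site at most once. The rounds on an encoded word therefore have total weight at most $\prod_A(1-\delta R(A))(1+\delta R(A))\le1$. Hence $Z_m(\hat\lambda,\hat v)\le1$, and we may define
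$$Q(v)=\sum_{m\ge0}\delta(1-\delta)^mZ_m(\hat\lambda,\hat v).$$
We claim that, for $|v|\le|w|$,
$$(1-\xi)^{|v|}P(v)\le Q(v)\le(1-\xi)^{-2|v|-2}P(v).\tag{8}$$

Put $\chi(v)=(1-\delta)\prod_Ad(A)$, with the product over the positions of $\hat v$. The elementary bounds $1-\sum a_i\le\prod(1-a_i)\le1-\sum a_i+(\sum a_i)^2$ give
$$1-\xi\le\chi(v)\le1,\qquad(1-\xi)(1+R(v))\le\frac{1-\chi(v)}\delta\le1+R(v).$$
Separate the last round in the definition of $Q$, and move the empty round to the left side. This yields
$$\frac{1-\chi(v)}\delta\,Q(v)=[v=\lambda]+\sum_EQ(v_E)\,\chi(v_E)\,\delta^{|E|-1}\theta_E.\tag{9}$$
Here $E$ ranges over the nonempty rounds leading from some $\hat v_E$ to $\hat v$. The number $|E|$ counts their applications, and $\theta_E$ is the product of the corresponding instruction weights. Note that $|v_E|<|v|$.

We prove (8) by induction on $|v|$. The case $v=\lambda$ is immediate from (9). For the lower bound, keep only the terms with $|E|=1$ and use (1).

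For the upper bound, perform the applications of a round from left to right. Distinct rounds with $j$ applications give distinct sequences of $j$ steps. Applying (1) $j$ times shows that
$$\sum_{|E|=j}\theta_EP(v_E)\le(\Lambda')^{j-1}(1+R(v))P(v).$$
By induction, the right side of (9) is at most
$$(1-\xi)^{-2|v|}(1+R(v))P(v)\sum_{j\ge1}\xi^{j-1}.$$
Dividing by $(1-\chi(v))/\delta$ proves (8).

*Conclusion.* Take $\xi=\zeta/(c(|w|+1))$ for a sufficiently large constant $c$. By (8), $Q(w)$ is within a factor $1\pm\zeta/4$ of $P(w)$.

If $P(w)=0$, every term of $Q(w)$ vanishes. Otherwise $P(w)\ge(2^{-N}/\Lambda')^{|w|+1}$, as a single run shows. The terms with $m>m_0$ sum to at most $(1-\delta)^{m_0}$, which is below $\zeta P(w)/4$ for a polynomial $m_0$. Compute the remaining terms by Lemma 5.1, with tolerance $\zeta/4$. □

Theorems 4.1 and 5.1 together prove Theorem 3.1.

## 6. Negative Results

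The scale includes the total weight itself, not its bit length. Very large weights make the intermediate words of a run almost invisible. We show that they then hide a hard problem, by adapting the noisy parity construction of Kearns et al. [9].

The *noisy parity problem* is to recover $\sigma\in\{0,1\}^m$ from independent pairs $(c,\sigma\cdot c\oplus e)$. Here $c$ is uniform in $\{0,1\}^m$, and the bit $e$ equals $1$ with probability $1/4$. No polynomial algorithm for it is known.

**Theorem 6.1.** *Consider 1-clearing targets with integer weights. Suppose that a learner runs in time polynomial in the number of instructions, the mean word length and the bit length of the weights. Suppose also that, with probability at least $2/3$, it returns a function $f$, computable within such a time bound, with $\sum_w|f(w)-P_M(w)|\le1/20$. Then the noisy parity problem is solvable in randomized polynomial time.*

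*Proof.* Use the letters $0,1$ and $p_i,p_i'$ for $1\le i\le m$. Put
$$B_i(0)=p_i,\qquad B_i(1)=p_ip_i',\qquad F_i(0)=p_i',\qquad F_i(1)=\lambda.$$
Let $\ell_i(b)$ be the last letter of $B_i(b)$. For $i=0$ allow only $b=0$, with $\ell_0(0)=¢$ and $F_0(0)=\lambda$.

For $0\le i<m$ and bits $b,c$, take the instruction
$$\bigl(\ell_i(b),\ F_i(b)\,c\,B_{i+1}(b\oplus\sigma_{i+1}c)\to\lambda,\ \$\bigr)$$
with weight $2^m$. For bits $b,e$, take also
$$\bigl(\ell_m(b),\ F_m(b)\,(b\oplus e)\to\lambda,\ \$\bigr),$$
with weight $3\cdot2^m$ if $e=0$ and weight $2^m$ if $e=1$.

The last letter of the current word records the parity so far, and the next step conceals it. Except with probability at most $(m+1)2^{-m}$, the output is
$$c_1p_1p_1'\cdots c_mp_mp_m'\,y,$$
where $(c,y)$ is a noisy parity pair. We can therefore feed encoded pairs to the learner, changing its success probability only by $o(1)$.

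For large $m$, a successful $f$ is within $\ell_1$-distance $1/10$ of the distribution of encoded pairs. Predict $\sigma\cdot c$ by the label with the larger value of $f$. Each wrong prediction contributes at least $2^{-m}/2$ to that distance, so at most one fifth of the predictions are wrong.

For random $c$, the predictions at $c$ and at $c$ with its $i$-th bit flipped thus add up to $\sigma_i$ modulo $2$ with probability at least $3/5$. Majority votes recover $\sigma$. □

**Remark 6.1.** Replace $2^m$ by $m$ in these weights. At least a third of the samples are still complete noisy parity pairs, but the scale is now $O(m^2)$. Theorem 3.1 learns this distribution in polynomial time, thanks to the incomplete words among the samples.

## 7. Conclusion

For weighted clearing automata of polynomial scale, random positive samples suffice for efficient approximate learning. The time is polynomial for contexts of length at most one, and quasi-polynomial for each fixed context length. The proof rests on the feature that defines analysis by reduction: every intermediate form of a sentence is again a sentence. The data therefore satisfy the linear equation (1) in the unknown weights, and Lemma 4.2 turns that equation into a direction of progress from any hypothesis.

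Two questions remain open. The first is whether polynomial time is possible for fixed $k\ge2$. By Theorem 4.1, a polynomial evaluator would suffice. The second is whether a similar result holds when each gap stops independently, as in a probabilistic context-free grammar, instead of the whole word stopping at once.
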